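\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\mathcal{M}_{\mathrm{tune}}}
\newcommand{\Mb}{\mathcal{M}_{\mathrm{base}}}
\newcommand{\et}{\varepsilon_{\mathrm{tune}}}
\newcommand{\eb}{\varepsilon_{\mathrm{base}}}

\title{A Short Privacy Proof for \\ Hyperparameter Tuning with Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private hyperparameter tuning becomes cheaper when it is run on a random
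subset of the data and the final model is trained on the remaining records.
\citet{kk} bounded the R\'enyi differential privacy of this procedure by the
maximum of two binomial expressions, derived separately for the two directions
of the add/remove relation. We give a shorter proof in which one calculation
covers both directions. The likelihood ratio of the output is at most a
weighted average of the likelihood ratios of the two stages, and a sign
inequality shows that the same moment bounds apply in either direction. One of
the two expressions is therefore a privacy guarantee by itself, and the other
can be removed from both the theorem and its proof.
\end{abstract}

\section{Introduction}

The goal of this note is to simplify the privacy analysis of differentially
private (DP) hyperparameter tuning on a random subset. In the method of
\citet{kk}, each record is sent to a tuning algorithm with probability $q$ and
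to the final training run otherwise. The training run may depend on the result
of the tuning. Their main theorem \citep[Thm.~6]{kk} bounds the R\'enyi DP
(RDP) of the whole procedure in terms of the RDP guarantees of its two stages.

R\'enyi divergence is asymmetric, so the larger of two neighboring datasets
has to be considered both as its first and as its second argument. The
original proof makes one calculation for each order. These produce different
bounds, $\veps_1$ and $\veps_2$, and the theorem takes their maximum. We show
that one calculation is enough: it proves $\veps_2$ for both orders, under the
same hypotheses.

\subsection{Related Work on Subsampling and Random Splitting}

Privacy accounting by moments of the likelihood ratio, including the
stage-by-stage integration that handles adaptivity, is standard
\citep{abadi,mironov}. \citet{zhu} and \citet{mtz} used binomial expansions to
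analyze Poisson subsampling of a single mechanism. In that setting one
direction of the divergence controls the other, as shown by \citet{mtz} for
the Gaussian mechanism and, at the level of RDP bounds, by \citet{steinke} in
general. The controlling direction there is the one that leads to $\veps_1$.
That reduction fails for two stages (Lemma~\ref{lem:compare}).

Assigning each record to a random stage is also studied under the name of
random allocation. The direct bounds of \citet{fs}, \citet{dco} and \citet{sk}
treat the two directions by separate arguments.

The closest work is the proof in \citet[Appendix~C]{kk}, which is the only
earlier proof of their theorem that we know. From it we keep the conditioning
on the common records, the use of a binomial expansion, and the comparison of
harmonic and arithmetic means, which they take from \citet{steinke}.

\subsection{Our Contributions}

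\begin{itemize}
\item We prove the theorem of \citet{kk}, for arbitrary adaptive mechanisms,
with a single expansion. Apart from joint convexity, the proof uses only the
harmonic--arithmetic mean inequality and the fact that $(u^j-1)(u-1)\geq 0$.
\item We obtain a simpler statement, since $\veps_1$ and the maximum can be
dropped. A two-bit example shows that $\veps_2$ cannot be dropped instead.
\end{itemize}

\section{Background: RDP and Mixtures}

Datasets $X$ and $Y$ are neighbors, written $X\sim Y$, when one of them
consists of the other and one more record. For $\alpha>1$ we put
$\lambda=\alpha-1$. The R\'enyi divergence between distributions with
densities $F$ and $G$ is given by
\begin{equation}\label{eq:renyi}
\exp\big(\lambda D_\alpha(F\|G)\big)=\int (F/G)^{\lambda}\,F .
\end{equation}

\begin{defn}[\citealt{mironov}]
A mechanism $\M$ is $(\alpha,\veps)$-RDP if
$D_\alpha\big(\M(X)\|\M(Y)\big)\leq\veps$ for every ordered pair of neighbors
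$X\sim Y$.
\end{defn}

A finite RDP bound forces $\M(X)$ and $\M(Y)$ to have the same null sets. We
may therefore take their densities to be strictly positive, using their
average as the reference measure. Output spaces are standard Borel, so
conditional densities can be chosen jointly measurable.

We use the following standard fact about mixtures.

\begin{lem}[{\citealt[Thm.~13]{veh}}]\label{lem:mix}
Let $(w_i)$ be a finite probability vector. If $D_\alpha(F_i\|G_i)\leq\veps$
for all $i$, then
$D_\alpha\big(\sum_i w_iF_i\,\big\|\,\sum_i w_iG_i\big)\leq\veps$.
\end{lem}

To see this, apply Jensen's inequality to the jointly convex function
$(f,g)\mapsto f^\alpha g^{1-\alpha}$ and integrate.

\section{One Bound for Tuning with a Random Subset}\label{sec:main}

\subsection{The Mechanism}

Given a dataset $X$ and $q\in[0,1]$, the mechanism of \citet{kk} (their
variant~1) has three steps.
\begin{enumerate}
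\item Form $X_1\subset X$ by keeping each record independently with
probability $q$.
\item Draw $t\sim\Mt(X_1)$. This output may contain both hyperparameters and a
model.
\item Draw $s\sim\Mb(t,X\setminus X_1)$. Any extrapolation of the
hyperparameters is part of this step.
\end{enumerate}
It releases
\begin{equation}\label{eq:mech}
\M(X)=(t,s).
\end{equation}

\subsection{Privacy Analysis}

Let $\et(\cdot)$ be RDP bounds for $\Mt$, and let $\eb(\cdot)$ be RDP bounds
that hold for $\Mb(t,\cdot)$ for every $t$. For $j>0$ we abbreviate
\[
a_j=\exp\big(j\,\et(j+1)\big),\qquad b_j=\exp\big(j\,\eb(j+1)\big),
\]
and we set $a_j=b_j=1$ for $j\leq 0$. In this notation, the two expressions in
\citet[Thm.~6]{kk} are
\begin{align}
\veps_1(\alpha)&=\frac1\lambda\log\sum_{j=0}^{\alpha}\binom{\alpha}{j}
q^j(1-q)^{\alpha-j}\,a_{j-1}\,b_{\alpha-j-1},\label{eq:e1}\\
\veps_2(\alpha)&=\frac1\lambda\log\sum_{j=0}^{\lambda}\binom{\lambda}{j}
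q^j(1-q)^{\lambda-j}\,a_j\,b_{\lambda-j}.\label{eq:e2}
\end{align}
Here, as in the original, the sums presuppose that $\alpha$ is an integer.
Other orders are treated in Appendix~\ref{app:real}. The next theorem is
proved in Appendix~\ref{app:proof}, and its last sentence is the theorem of
\citet{kk}.

\begin{thm}\label{thm:main}
For every $q\in[0,1]$ and every integer $\alpha>1$, the
mechanism~\eqref{eq:mech} is $\big(\alpha,\veps_2(\alpha)\big)$-RDP. In
particular, it is
$\big(\alpha,\max\{\veps_1(\alpha),\veps_2(\alpha)\}\big)$-RDP.
\end{thm}

\begin{remark}\label{rem:finite}
It is enough to treat finite $a_1,\dots,a_\lambda$ and $b_1,\dots,b_\lambda$.
If $0<q<1$, an infinite value makes \eqref{eq:e2} infinite. If $q\in\{0,1\}$,
one stage always receives the empty dataset, and the claim is the guarantee of
the other stage.
\end{remark}

\begin{remark}
The proof parallels that of ordinary RDP composition. If both stages see the
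whole dataset and have likelihood ratios $U$ and $V$, the output has
likelihood ratio $UV$, whose $\lambda$-th moment is at most
$a_\lambda b_\lambda$. Random splitting replaces $UV$ by a quantity that is at
most $qU+(1-q)V$. Expanding its $\lambda$-th power gives \eqref{eq:e2}.
\end{remark}

The following lemma explains why $\veps_2$ is the expression to keep. It is
proved in Appendix~\ref{app:compare} and is not used in the proof of
Thm.~\ref{thm:main}.

\begin{lem}\label{lem:compare}
\emph{(i)} If $\et$ and $\eb$ are nondecreasing in the order, then
$\veps_1(\alpha)\leq\veps_2(\alpha)$.
\emph{(ii)} There are mechanisms $\Mt$ and $\Mb$ for which, with $q=1/2$, the
mechanism~\eqref{eq:mech} is not $\big(2,\veps_1(2)\big)$-RDP.
\end{lem}

\subsection{Savings in the Proof}

After conditioning, the original proof has two branches. The first expands a
power of degree $\alpha$ and bounds five groups of integrals, which gives
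$\veps_1$. The second rewrites a negative power, applies an auxiliary
inequality, expands a power of degree $\alpha-1$ and bounds a second family of
integrals, which gives $\veps_2$. Both branches integrate against the output
law of the smaller dataset, and this is why their degrees differ.

We always integrate against the first argument of the divergence, whichever
dataset that is, and orient the stage ratios the same way. The degree is then
$\alpha-1$ in both directions. The only obstacle is that a stage may now be
distributed according to the denominator of its likelihood ratio. The one-line
inequality~\eqref{eq:sign} says that this can only decrease its moments. That
inequality is a form of the familiar monotonicity of $(\alpha-1)D_\alpha$ in
$\alpha\geq1$. Its use here is the new step, and it removes the first branch
together with the formula~\eqref{eq:e1}.

\section{Discussion}

We have derived the RDP guarantee for tuning on a random subset from one
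pointwise bound and one moment bound. By Lemma~\ref{lem:compare}, the
numerical guarantee is unchanged for nondecreasing RDP curves, but an
accountant needs to evaluate only one sum. The original proof also shows that
$\veps_1$ bounds one particular direction of the divergence. The RDP guarantee
does not need this information, although an accountant that tracks the
directions separately can use it. We do not claim that $\veps_2$ is the best
bound obtainable from the two RDP curves.

\appendix
\section*{Appendix}

\section{Proof of Thm.~\ref{thm:main}}\label{app:proof}

\begin{proof}
Take any ordered pair $X\sim Y$, and let $x$ be the record that belongs to only
one of them. The common records are split into a tuning part $S$ and a
training part $T$ with the same probabilities in both runs. By
Lemma~\ref{lem:mix} we may fix $S$ and $T$, leaving the assignment of $x$
random. Let $F$ and $G$ be the resulting densities of $(t,s)$ on $X$ and on
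$Y$. Write
\begin{itemize}
\item $P(t)$ and $P'(t)$ for the densities of $\Mt(X\setminus T)$ and
$\Mt(Y\setminus T)$,
\item $Q(s\,|\,t)$ and $Q'(s\,|\,t)$ for those of $\Mb(t,X\setminus S)$ and
$\Mb(t,Y\setminus S)$,
\end{itemize}
and put $U=P/P'$ and $V=Q/Q'$. Since $x$ goes to the tuning stage with
probability $q$,
\begin{equation}\label{eq:FG}
(F,G)=
\begin{cases}
\big(qPQ'+(1-q)P'Q,\;\;P'Q'\big) & \text{if } x\in X,\\[2pt]
\big(PQ,\;\;qP'Q+(1-q)PQ'\big) & \text{if } x\in Y.
\end{cases}
\end{equation}
Thus $F/G$ is either the arithmetic mean $qU+(1-q)V$ or the harmonic mean
$\big(q/U+(1-q)/V\big)^{-1}$. In both cases
\begin{equation}\label{eq:mean}
F/G\leq qU+(1-q)V .
\end{equation}

For $j\geq0$ we have $(U^j-1)(P-P')\geq0$ pointwise. Integrating, and then
applying the RDP bound of $\Mt$ to the neighbors $X\setminus T$ and
$Y\setminus T$, gives
\begin{equation}\label{eq:sign}
\int U^jP'\dd t\;\leq\;\int U^jP\dd t\;\leq\;a_j .
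\end{equation}
In the same way, $\int V^kQ'\dd s\leq\int V^kQ\dd s\leq b_k$ for every $t$ and
every $k\geq0$. Integrating first over $s$ and then over $t$ shows that
$U^jV^k$ has mean at most $a_jb_k$ under each of $PQ$, $PQ'$ and $P'Q$. By
\eqref{eq:FG}, $F$ is a convex combination of these three densities, so
\begin{equation}\label{eq:mixed}
\mathbb{E}_F\big[U^jV^k\big]\leq a_jb_k .
\end{equation}

Now \eqref{eq:renyi}, \eqref{eq:mean}, the binomial theorem and
\eqref{eq:mixed} yield
\[
\exp\big(\lambda D_\alpha(F\|G)\big)
\leq\mathbb{E}_F\big[(qU+(1-q)V)^\lambda\big]
\leq\sum_{j=0}^{\lambda}\binom{\lambda}{j}q^j(1-q)^{\lambda-j}a_jb_{\lambda-j},
\]
and the last sum is $\exp\big(\lambda\veps_2(\alpha)\big)$.
\end{proof}

\section{Additional Details to Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

\begin{proof}
(i) RDP bounds are nonnegative, so the hypothesis makes the sequences $(a_j)$
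and $(b_j)$ nondecreasing. Pascal's rule turns \eqref{eq:e1} into
\[
e^{\lambda\veps_1(\alpha)}=\sum_{j=0}^{\lambda}\binom{\lambda}{j}
q^j(1-q)^{\lambda-j}
\big(q\,a_jb_{\lambda-j-1}+(1-q)\,a_{j-1}b_{\lambda-j}\big),
\]
and the last factor is at most $a_jb_{\lambda-j}$.

(ii) Let each stage report the parity of the size of its dataset, flipped
independently with probability $1/3$. The exact order-$2$ bounds are
$a_1=b_1=\frac23\cdot2+\frac13\cdot\frac12=\frac32$. With $q=1/2$ this gives
$e^{\veps_1(2)}=\frac38+\frac12+\frac38=\frac54$. On the outputs
$00,01,10,11$, the laws of $\M(\emptyset)$ and $\M(\{x\})$ are
$\frac19(4,2,2,1)$ and $\frac1{18}(4,5,5,4)$. Hence
\[
\exp D_2\big(\M(\emptyset)\,\|\,\M(\{x\})\big)
=\frac89+\frac{8}{45}+\frac{8}{45}+\frac1{18}=\frac{13}{10}>\frac54 .
\qedhere
\]
\end{proof}

\subsection{Non-Integer Orders}\label{app:real}

R\'enyi divergence is nondecreasing in its order \citep[Thm.~3]{veh}, so
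$\veps_2(\lceil\alpha\rceil)$ is a valid bound for every real $\alpha>1$. For
real $\alpha\geq2$ the proof also gives a bound without rounding the order up.
Put $n=\lfloor\lambda\rfloor$ and $r=\lambda/n\geq1$. Convexity of
$z\mapsto z^r$ gives $(qU+(1-q)V)^\lambda\leq(qU^r+(1-q)V^r)^n$, and
\eqref{eq:mixed} holds for all real $j,k\geq0$. Therefore $\M$ is
$(\alpha,\veps)$-RDP with
\[
\veps=\frac1\lambda\log\sum_{j=0}^{n}\binom nj q^j(1-q)^{n-j}\,
a_{rj}\,b_{r(n-j)},
\]
which equals $\veps_2(\alpha)$ when $\alpha$ is an integer.

\end{document}
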